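# Sectional Principal Curves: Existence for Smooth Densities and Uniqueness near a Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

A curve is self-consistent by sections when each of its points is the mean of the distribution conditioned on the normal hyperplane at that point. This condition appears in Delicado (1998). It differs from that of Hastie and Stuetzle (1989), who condition on the nearest point of the curve.

We consider any positive smooth density in $\mathbb R^p$ that satisfies a polynomial decay condition. Among the rectifiable curves that are self-consistent by sections almost everywhere and sweep the probability monotonically, we prove that there is one with the smallest mean squared distance to the data. No length constraint or penalty is needed. For elliptical laws with a simple largest eigenvalue this curve is the first principal axis. For finite normal mixtures it has one-sided tangents everywhere and at most countably many corners. The set of optimal curves can be estimated consistently with one-dimensional smoothing.

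When the data are small smooth noise around a closed manifold of any dimension, a localized form of the condition has a solution, unique among nearby graphs. A mild curvature bound is needed for uniqueness when both dimension and codimension exceed one.

**Key Words:** Existence; halfspace depth; nonlinear multivariate analysis; principal components; self-consistency; symmetric positive systems.

**JEL:** C10; C14.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^p$, $p\ge2$, with density $f$. If $X$ is elliptical, its first principal axis has two properties. Each of its points is the conditional mean of $X$ on the orthogonal hyperplane, and no line is closer to $X$ in mean square. A basic aim of the theory of principal curves is to keep both properties for general distributions. This calls for a self-consistent curve that exists, that fits best among self-consistent curves, and that is the principal axis in the elliptical case.

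Hastie and Stuetzle (1989) required $E(X\mid s_\alpha(X)=s)=\alpha(s)$, where $\alpha(s_\alpha(x))$ is the point of the curve nearest to $x$. We call such a curve an HSPC. They left existence open. Duchamp and Stuetzle (1996a, 1996b) showed that planar HSPCs are saddle points of the mean squared distance and that a simple distribution can have many of them. Beinert, Bërdëllima, Gräf and Steidl (2021) studied the corresponding differential equations in higher dimensions.

Much later work obtains existence by giving up self-consistency. Kégl, Krzyżak, Linder and Zeger (2000) bound the length of the curve, and Delattre and Fischer (2020) show that self-consistency is then lost. Meng and Perez (2026) study penalized manifolds. Other proposals use density ridges (Ozertem and Erdogmus 2011; Qiao 2026) or optimal transport (Hallin, Nordhausen and Radojicic 2026).

Delicado (1998, 2001) conditions on hyperplanes. His principal curves of oriented points (PCOP) are formed by conditional means on hyperplanes of minimum total variance, and his existence results for them are local. In Section 2.3 of the 1998 paper he also considers the equation

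$$E\big(X\mid X\in H(\alpha(s),\alpha'(s))\big)=\alpha(s),\tag{1}$$

where $H(x,b)$ is the hyperplane through $x$ orthogonal to $b$. He treats (1) as the HSPC condition, but the two are different. Conditioning on $s_\alpha(X)$ weights the point $\alpha(s)+v$ of the hyperplane by $1-\alpha''(s)\cdot v$, and (1) does not. The HSPC equation is therefore of second order, while (1) is of first order.

This paper shows that the aim described above can be reached with equation (1). Our main result, Theorem 1, gives a best-fitting solution for every positive smooth density with moderately decaying tails, in every dimension. Theorem 2 identifies this curve for elliptical laws. Theorem 3 gives its regularity in the analytic case. Theorem 4 proves existence and local uniqueness of self-consistent manifolds for data with small smooth noise. Theorem 5 gives a consistent estimator. We know of no earlier global existence or uniqueness theorem for (1). We do not prove the existence of HSPCs or PCOPs.

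Two observations drive the proofs. First, the probability behind the normal hyperplane increases along solutions of (1), and also along solutions of a regularized equation. This bounds their length and rules out rapid oscillation in the limit. Second, for manifolds the linearized equation is a symmetric positive system in the sense of Friedrichs (1958).

Several tools come from elsewhere. The link between centroids of sections and probabilities of halfspaces is Dupin's theorem on floating bodies; see Nagy, Schütt and Werner (2019) and Patáková, Tancer and Wagner (2022). Curves through the centroids of normal sections occur in the Pappus–Guldin formula (Goodman and Goodman 1969). As far as we recall, H. Schmid has constructed them locally in convex bodies, as orthogonal trajectories of floating bodies. Our compactness argument is related to Tartar (1979) and to Bressan, Cellina and Colombo (1989). The proof of Theorem 3 adapts ideas of Kurdyka (1998) and of Kurdyka, Mostowski and Parusiński (2000). The existence part of Theorem 4 follows the energy method of Moser (1966) and Kato (1984).

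Section 2 contains the results for distributions and Section 3 those for data sets. Section 4 deals with higher order curves, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Sectional principal curves of a distribution

### 2.1 Main definitions

Except in Theorem 4, we work under the following assumption.

**A1.** The density $f$ is positive and of class $C^\infty$. There is $\epsilon>0$ such that $|\partial^\gamma f(x)|\le C_\gamma(1+|x|)^{-p-2-\epsilon-|\gamma|}$ for every multi-index $\gamma$.

A1 implies finite variance. It holds for finite normal mixtures and for multivariate $t$ laws with more than two degrees of freedom. For $x\in\mathbb R^p$ and $b\in S^{p-1}$ define

$$F(x,b)=P\big(b\cdot(X-x)\le0\big),\qquad \rho(x,b)=\int_{H(x,b)}f,\qquad \mu(x,b)=\frac1{\rho(x,b)}\int_{H(x,b)}y\,f(y)\,dy.$$

We write $\nabla_b$ for the gradient on the sphere.

**Proposition 1.** *Under A1, $F$ is of class $C^\infty$ and*

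$$\nabla_xF=\rho\,b,\qquad \nabla_bF=-\rho\,(\mu-x).\tag{2}$$

*Moreover, $c_\delta=\inf\{\rho(x,b):\delta\le F(x,b)\le1-\delta\}$ is positive for $0<\delta\le1/2$. For every $R$ there is $\delta_R>0$ such that $\delta_R\le F(x,b)\le1-\delta_R$ whenever $|x|\le R$.*

By a *curve* we mean a Lipschitz map $\alpha:I\to\mathbb R^p$ on an interval, with $|\alpha'|=1$ almost everywhere. It is *complete* if $I=\mathbb R$.

**Definition 1.** *A curve $\alpha$ is a* sectional principal curve *(SPC) of $X$ if*

*(i) $\mu(\alpha(s),\alpha'(s))=\alpha(s)$ for almost all $s$;*

*(ii) $F(\alpha(s),\alpha'(s))$ coincides almost everywhere with a nondecreasing function $t(s)$, called the* mass function *of $\alpha$.*

For a $C^2$ curve, (ii) follows from (i), because (2) gives $t'=\rho>0$. So (ii) only restricts the singularities of the curve. If $\alpha$ is an SPC, so is $\alpha(-s)$, with mass function $1-t(-s)$. A $C^2$ PCOP whose principal directions are tangent to it is an SPC.

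**Proposition 2.** *Under A1, every SPC satisfies $t'=\rho(\alpha,\alpha')$ almost everywhere. If it is complete, then $t(-\infty)=0$, $t(\infty)=1$, and $|\alpha(s)|\to\infty$ as $|s|\to\infty$.*

Thus a complete SPC induces a distribution function $t$ on its parameter. The absolutely continuous part has the form proposed in Definition 5 of Delicado (1998).

Let $d(x,\alpha)$ be the distance from $x$ to the image of $\alpha$, and let $\Delta(\alpha)=E\,d(X,\alpha)^2$.

**Definition 2.** *A* first principal curve *of $X$ is a complete SPC that minimizes $\Delta$ among all SPCs.*

### 2.2 Existence and regularity

**Theorem 1.** *Assume A1. Then:*

*(a) any two distinct points of $\mathbb R^p$ are joined by an SPC without self-intersections;*

*(b) every SPC defined on a compact interval is part of a complete SPC;*

*(c) $X$ has a first principal curve.*

Over all curves the infimum of $\Delta$ is zero, which is why least squares definitions need a constraint. Here self-consistency supplies the constraint, since $\int\rho(\alpha,\alpha')\,ds\le1$ for every SPC.

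Part (a) shows that SPCs are plentiful, even for a normal law. The next result shows that the least squares criterion still selects the principal axis.

**Theorem 2.** *Let $X$ be elliptical and satisfy A1, with mean zero and covariance matrix $\Sigma$. Let $\lambda_1$ be the largest eigenvalue of $\Sigma$. Then $\min\Delta=\operatorname{Trace}(\Sigma)-\lambda_1$ over all SPCs. If $\lambda_1$ is simple, the image of every first principal curve is the first principal axis.*

Definition 1 asks for a tangent only almost everywhere. More is true when $F$ is real analytic, as it is for every finite normal mixture.

**Theorem 3.** *Assume A1 and that $F$ is real analytic. At every interior parameter $s$, an SPC has one-sided derivatives $\alpha'_-(s)$ and $\alpha'_+(s)$. They are unit vectors, and $\mu(\alpha(s),\alpha'_\pm(s))=\alpha(s)$. They coincide except at countably many $s$.*

Singular points cannot be excluded from Theorem 1.

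**Example 1.** Let $g_v$ be the $N_2(0,vI)$ density and let $D=\partial_1+i\partial_2$. There are constants $a,a'$ such that, for small $\varepsilon>0$,

$$f=g_1+\varepsilon\big(\operatorname{Re}D^3g_{1/2}+\operatorname{Im}D^3g_{1/3}\big)+\varepsilon^2\big(a\operatorname{Re}D^6g_{1/2}+a'\operatorname{Im}D^6g_{1/2}\big)$$

is a density that satisfies A1, has analytic $F$, and has no complete SPC of class $C^2$. The justification is in the Appendix. □

### 2.3 Distributions defined from a given curve or manifold

Let $M\subset\mathbb R^p$ be a compact smooth submanifold without boundary, of dimension $d$ with $1\le d\le p-1$. Write $T_y$ and $N_y$ for its tangent and normal spaces at $y$. Consider

$$X=Y+\sigma Z,\qquad E(Z\mid Y)=0,$$

where $Y$ has a positive density $\pi$ on $M$. The law of $(Y,Z)$ does not depend on $\sigma$ and is of one of two types.

**B1.** $Z\in N_Y$, and $(Y,Z)$ has a smooth, compactly supported density on the normal bundle.

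**B2.** $(Y,Z)$ has a smooth density on $M\times\mathbb R^p$. This density and all its derivatives decrease faster than any power of $|Z|$.

For $d=1$, B1 is a smooth version of the model in Section 2.3 of Delicado (1998). B2 includes normal noise.

A normal space of $M$ may meet the data again far from its base point. Delicado discards those parts by conditioning on a connected component, and we use a window for the same purpose. Fix a smooth $w:[0,\infty)\to[0,1]$ that equals one on $[0,1/4]$ and zero on $[1,\infty)$.

**Definition 3.** *A submanifold $M'$ is* self-consistent by sections at scale $r$ *if, for every $x\in M'$, the measure $w(|v|^2/r^2)f(x+v)\,dv$ on the normal space of $M'$ at $x$ has positive mass and mean zero.*

For a $C^2$ normal field $u$ on $M$ let $M_u=\{y+u(y):y\in M\}$. Let $\nabla$ denote the normal connection.

**Theorem 4.** *Assume B1 or B2, and let $K>0$. For every sufficiently small $r>0$ there are $\sigma_0,c,C>0$ such that the following hold for all $0<\sigma\le\sigma_0$.*

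*(a) There is $u$ with $\|u\|_{C^2}\le C\sigma^2$ such that $M_u$ is self-consistent by sections at scale $r$.*

*(b) Let $M_{\tilde u}$ be self-consistent by sections at scale $r$, with $\tilde u$ of class $C^2$, $|\tilde u|\le K\sigma$ and $|\nabla\tilde u|\le K$. If $d=1$ or $d=p-1$, then $\tilde u=u$. For the other values of $d$ the same holds provided that $|\nabla^2\tilde u|\le c\sigma^{-2}$.*

The competitors in (b) may have slopes of order one and may oscillate at the scale of the noise. This contrasts with the oscillating HSPCs that Duchamp and Stuetzle (1996b) found in an annulus.

**Remark 1.** Under B1 the proof gives $u(y)=\sigma^2\operatorname{Var}(Z\mid Y=y)\,\mathbf H(y)+O(\sigma^3)$. Here $\mathbf H$ is the trace of the second fundamental form, which for a curve is its curvature vector. So the displacement toward the center of curvature in Proposition 5 of Delicado (1998) is, to leading order, the position of an exact solution.

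The same method shows that first principal curves, which use no window, follow nonlinear structure.

**Corollary 1.** *Let $\gamma:[0,\ell]\to\mathbb R^p$ be a smooth unit-speed arc that meets each of its normal hyperplanes only once. Let $X=\gamma(S)+\sigma Z$, where $S$ has a smooth positive density on $[0,\ell]$ and $Z\sim N_p(0,I)$ is independent of $S$. As $\sigma\to0$, every first principal curve $\alpha$ of $X$ satisfies*

$$\Delta(\alpha)\le(p-1)\sigma^2+o(\sigma^2),\qquad \max_s d(\gamma(s),\alpha)=O(\sigma^{2/3}).$$

Any circular arc shorter than a half circle satisfies the hypothesis.

## 3 Principal curves for data sets

Let $X_1,\dots,X_n$ be a random sample, and let $\Phi$ be the standard normal distribution function. For a bandwidth $h$ put

$$F_n(x,b)=\frac1n\sum_{i=1}^n\Phi\Big(\frac{b\cdot(x-X_i)}h\Big),$$

and define $\rho_n$ and $\mu_n$ from $F_n$ through (2). Then $\mu_n$ is the weighted mean of the observations projected on $H(x,b)$. It is the smoothed mean of Delicado (1998, Section 3), with normal kernel and without the clustering step. Since $F_n$ is the function $F$ of a finite normal mixture, Theorems 1 and 3 apply to every data set and every bandwidth.

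To estimate the population curve we allow a small tolerance.

**Definition 4.** *A complete curve $\alpha$ is* $\eta$-approximate for $F$ *if there is a nondecreasing $t:\mathbb R\to[0,1]$ such that, almost everywhere,*

$$|t-F(\alpha,\alpha')|\le\eta,\qquad |\nabla_bF(\alpha,\alpha')|\le\eta(1+|\alpha|),\qquad t'\ge\rho(\alpha,\alpha')-\eta.$$

Take $h=n^{-1/6}$ and $\eta_n=n^{-1/4}$, and let $\Delta_n(\alpha)=n^{-1}\sum_id(X_i,\alpha)^2$. Among the curves that are $\eta_n$-approximate for $F_n$, let $\hat\alpha_n$ be any one whose value of $\Delta_n$ is within $\eta_n$ of the infimum.

**Theorem 5.** *Under A1 the following hold with probability one. First, $\Delta(\hat\alpha_n)$ converges to the minimum of $\Delta$ over SPCs. Second, every subsequence of $\hat\alpha_n$ has a further subsequence that converges locally uniformly, after shifts of the parameter, to a first principal curve $\alpha$. Along it, $d(\cdot,\hat\alpha_n)\to d(\cdot,\alpha)$ locally uniformly.*

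Only one-dimensional projections are smoothed, and neither $h$ nor $\eta_n$ depends on $p$.

## 4 Higher order principal curves

Delicado (1998, Section 4) defines local second curves inside the hyperplanes attached to the first curve, and continues recursively. He has to assume that the required curves exist at every stage. With SPCs that assumption is unnecessary, because the conditional density on a hyperplane satisfies A1 in dimension $p-1$. Repeated use of Theorems 1 and 2 gives the following.

**Corollary 2.** *Assume A1 and $p\ge3$. The conditional distribution on every normal hyperplane of a first principal curve has a first principal curve of its own, and the recursion continues down to dimension two. If $X$ is normal with distinct eigenvalues, the curves of order $j$ are lines parallel to the $j$th principal axis.*

## 5 Discussion

Conditioning on the normal hyperplane gives a nonlinear first principal component that exists for every density satisfying A1 and needs no tuning parameter. Near a closed manifold, the localized condition determines a single solution within the class of Theorem 4.

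The results have limits. A first principal curve need not be unique, as spherical laws show, and we have not proved that it is free of self-intersections. Theorem 1 conditions on whole hyperplanes, so it does not detect a ring or a spiral. The localized condition handles closed curves, but we have solved it only for small noise. Theorem 5 provides neither a rate of convergence nor an efficient algorithm.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Proposition 1.** Locally in $b$, choose a smooth rotation $O(b)$ with $O(b)e_1=b$. Then $F(x,b)=\int_{z_1\le0}f(x+O(b)z)\,dz$. By A1 we may differentiate under the integral any number of times. The formula for $\nabla_xF$ is immediate.

Rotating $b$ with velocity $e\perp b$ moves the halfspace $\{b\cdot z\le0\}$ with the divergence-free field $(b\cdot z)e-(e\cdot z)b$. By the divergence theorem, the derivative of $F$ is $-\int_{b\cdot z=0}(e\cdot z)f(x+z)\,dz$. This is the second formula.

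Both $F$ and $\rho$ are positive continuous functions of $(b,b\cdot x)$. This pair stays in a compact set when $\delta\le F\le1-\delta$, and also when $|x|\le R$. Together with $F(x,-b)=1-F(x,b)$, this gives the last two claims. □

Theorem 1 rests on three lemmas. The first says that a critical value can be differentiated as if its critical point did not move, however irregularly that point is selected. Its proof adapts the proof of Sard's theorem in Milnor (1965).

**Lemma 1.** *Let $g(u,v)$ be $C^\infty$ on an open subset of $\mathbb R^m\times\mathbb R^n$. Let $u(s)$ and $y(s)$ be functions on an interval. Call a pair $(s,v)$* bad *if $u$ and $y$ are differentiable at $s$ and, at the point $(u(s),v)$,*

$$g=y(s),\qquad\nabla_vg=0,\qquad\nabla_ug\cdot u'(s)\ne y'(s).$$

*Then the set of $s$ that belong to a bad pair has measure zero.*

**Proof.** We use induction on $n\ge0$. Call a bad pair *flat* if all the $v$-derivatives of $g$ of orders $1,\dots,n$ vanish at $(u(s),v)$. When $n=0$ every bad pair is flat.

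For each bad pair there is an integer $j$ such that

$$|g(u(s'),v)-y(s')|\ge|s'-s|/j\quad\text{whenever }|s'-s|\le1/j.$$

Divide the flat pairs into countably many classes. Within a class, $j$ is fixed, $s$ lies in a fixed interval of length $1/j$, and $(u(s),v)$ lies in a fixed compact box inside the domain. For two pairs $(s,v)$ and $(s',v')$ of one class, Taylor's formula at $v'$ gives

$$|s-s'|/j\le|g(u(s'),v)-g(u(s'),v')|\le C|v-v'|^{n+1}.$$

If $n=0$, the class contains only one value of $s$. Otherwise, divide the range of $v$ into $N^n$ boxes of diameter $O(1/N)$. The values of $s$ are then covered by $N^n$ intervals of length $O(N^{-n-1})$, so they form a null set.

At a bad pair that is not flat, some $v$-derivative $g_1$ of $g$ vanishes while $\partial g_1/\partial v_i\ne0$ for some $i$. For each choice of $g_1$ and $i$, such points are covered by countably many smooth graphs $v_i=\psi(u,\hat v)$, where $\hat v$ denotes the other $n-1$ coordinates. Let $\tilde g(u,\hat v)$ be the restriction of $g$ to one of these graphs. Since $\nabla_vg=0$ at the pair, we have $\nabla_{\hat v}\tilde g=0$ and $\nabla_u\tilde g=\nabla_ug$ there. So $(s,\hat v)$ is bad for $\tilde g$, and the induction hypothesis applies. □

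Apply Lemma 1 to $F$ in charts of the sphere, with $\alpha$ Lipschitz and $t$ monotone. By (2), for almost every $s$ and for all $b$,

$$F(\alpha(s),b)=t(s)\ \text{ and }\ \nabla_bF(\alpha(s),b)=0\quad\Longrightarrow\quad t'(s)=\rho(\alpha(s),b)\;b\cdot\alpha'(s).\tag{3}$$

**Proof of Proposition 2.** Taking $b=\alpha'(s)$ in (3) gives $t'=\rho$. Hence the set where $\delta\le t\le1-\delta$ has length at most $1/c_\delta$. This gives the limits of $t$ for a complete curve. The last claim follows from the definition of $\delta_R$. □

**Lemma 2.** *Let $\alpha_k$ be curves on a compact interval $J$ that converge uniformly to $\alpha$. Put $b_k=\alpha_k'$, and let $t_k:J\to[0,1]$ be nondecreasing. Suppose that*

$$|t_k-F(\alpha_k,b_k)|,\qquad|\nabla_bF(\alpha_k,b_k)|,\qquad\big(\rho(\alpha_k,b_k)-t_k'\big)_+$$

*tend to zero in $L^1(J)$. Then $\alpha$ is an SPC, and a subsequence of $t_k$ converges almost everywhere to its mass function.*

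**Proof.** By Helly's theorem, a subsequence of $t_k$ converges pointwise to a nondecreasing $t$. Along a further subsequence, the measures $ds\otimes\delta_{b_k(s)}$ on $J\times S^{p-1}$ converge weakly to a measure $ds\otimes\nu_s$, with each $\nu_s$ a probability. For almost every $s$:

- $\alpha'(s)=\int b\,d\nu_s(b)$, so $|\alpha'(s)|\le1$;
- $\nu_s$ is concentrated on the directions $b$ with $F(\alpha(s),b)=t(s)$ and $\nabla_bF(\alpha(s),b)=0$;
- $t'(s)\ge\int\rho(\alpha(s),b)\,d\nu_s(b)$.

The third statement is obtained by passing to the limit in

$$t_k(s_2)-t_k(s_1)\ge\int_{s_1}^{s_2}\rho(\alpha_k,b_k)\,ds-o(1)$$

and differentiating. By the second statement and (3), $t'(s)=\rho(\alpha(s),b)\,b\cdot\alpha'(s)$ for $\nu_s$-almost every $b$. Therefore

$$\int\rho(\alpha(s),b)\,\big(1-b\cdot\alpha'(s)\big)\,d\nu_s(b)\le0.$$

The integrand is nonnegative and $\rho>0$. So $|\alpha'(s)|=1$, and $\nu_s$ is the point mass at $\alpha'(s)$. The second statement now gives both conditions of Definition 1. □

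**Lemma 3.** *Let $\alpha_k$ be $\eta_k$-approximate for $F$, with $\eta_k\to0$ and $\alpha_k(0)$ bounded. Then a subsequence converges locally uniformly to a complete SPC $\alpha$, and along it $d(\cdot,\alpha_k)\to d(\cdot,\alpha)$ locally uniformly.*

**Proof.** The first claim follows from the Arzelà–Ascoli theorem, Lemma 2 and a diagonal argument.

Take $R>\sup_k|\alpha_k(0)|$ and $\delta=\delta_{R+1}$. Suppose that $|\alpha_k(s)|\le R$. By monotonicity, $t_k$ lies in $[\delta-\eta_k,1-\delta+\eta_k]$ between $0$ and $s$. For large $k$ it follows that $F(\alpha_k,\alpha_k')\in[\delta/2,1-\delta/2]$ almost everywhere there, and so $t_k'\ge c_{\delta/2}/2$. Hence $|s|\le2/c_{\delta/2}$.

Thus the points of $\alpha_k$ in a fixed ball have parameters in a fixed compact interval. This gives pointwise convergence of the distance functions. The convergence is locally uniform because they are 1-Lipschitz. □

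**Proof of Theorem 1.** For $k\ge0$ consider the system on $\mathbb R^p\times S^{p-1}$

$$\alpha'=b,\qquad b'=k\,\nabla_bF(\alpha,b).\tag{4}$$

Its solutions exist for all $s$. By (2), the function $t=F(\alpha,b)$ satisfies

$$t'=\rho(\alpha,b)+k\,|\nabla_bF(\alpha,b)|^2.\tag{5}$$

In particular $\int|\nabla_bF|^2ds\le1/k$ when $k>0$. By Lemma 2, any locally uniform limit of solutions with $k\to\infty$ is an SPC.

(a) Let $x_0\ne x_1$, and choose $\delta$ so that $F(x_0,\cdot)$ and $F(x_1,\cdot)$ take values in $[\delta,1-\delta]$. Suppose that a solution of (4) has $\alpha(0)=x_0$ and $\alpha(L)=x_1$, with $L>0$. By (5), $t$ stays in $[\delta,1-\delta]$ on $[0,L]$. Hence $L\le L_0=1/c_\delta$, whatever the value of $k$.

For $L\ge0$ and $b_0\in S^{p-1}$, define $\Psi_k(Lb_0)=\alpha(L)$, where $(\alpha,b)$ starts at $(x_0,b_0)$. The map $(k,v)\mapsto\Psi_k(v)$ is continuous on $[0,\infty)\times\mathbb R^p$, and $\Psi_0(v)=x_0+v$. By the bound just proved, $\Psi_k(v)\ne x_1$ when $|v|>L_0$. So the Brouwer degree of $\Psi_k$ at $x_1$, on the ball of radius $L_0+1$, equals one for every $k$.

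Thus for every $k$ some solution joins $x_0$ to $x_1$ with length at most $L_0$. Letting $k\to\infty$ along a subsequence, we obtain an SPC from $x_0$ to $x_1$.

By Proposition 2 and Lemma 2 there is a shortest such SPC. It is injective, because removing a loop preserves both conditions of Definition 1.

(b) Let $x_1$ be the right endpoint, and let $b_0$ maximize $F(x_1,\cdot)$. Solve (4) on $[0,\infty)$ from $(x_1,b_0)$, and let $k\to\infty$ along a subsequence. The limit is an SPC that starts at $x_1$, and its mass function is at least $F(x_1,b_0)$. The mass function of the given curve is at most $F(x_1,b_0)$, by monotonicity and the continuity of $F$. So the concatenation is an SPC. The left endpoint is treated by reversing the curve.

(c) On any SPC, $\Delta$ is the limit of its values on compact subarcs. By (b), it therefore suffices to minimize over complete SPCs. Let $\alpha_k$ be a minimizing sequence. Since $d(0,\alpha_k)^2\le2\Delta(\alpha_k)+2E|X|^2$, we can shift the parameters so that $\alpha_k(0)$ is bounded. Lemma 3 gives a limit $\alpha$. As $d(x,\alpha_k)\le C+|x|$, dominated convergence gives $\Delta(\alpha)=\lim\Delta(\alpha_k)$. □

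**Proof of Theorem 2.** Put $\sigma_b^2=b^t\Sigma b$. The law of $\xi=b\cdot X/\sigma_b$ does not depend on $b$. It is symmetric, has variance one, and has a distribution function $G$ with positive continuous density. We have

$$F(x,b)=G(b\cdot x/\sigma_b),\qquad\rho(x,b)=G'(b\cdot x/\sigma_b)/\sigma_b.$$

Let $\alpha$ be a complete SPC, $b=\alpha'$, and $z=G^{-1}(t)$. Then $z$ is nondecreasing. Almost everywhere, $z=b\cdot\alpha/\sigma_b$ and, by Proposition 2, $z'=1/\sigma_b$. Choose $s_0$ so that $z\le0$ before $s_0$ and $z\ge0$ after it.

Let $V(s)=2X\cdot\alpha(s)-|\alpha(s)|^2$. Then $d(X,\alpha)^2=|X|^2-\sup_sV(s)$ and $V'=2(b\cdot X-\sigma_bz)$. Moreover,

$$\sup_sV(s)\le V(s_0)+\int_{s_0}^\infty(V')_+\,ds+\int_{-\infty}^{s_0}(V')_-\,ds.$$

Put $\psi(y)=E(\xi-|y|)_+$. This function is positive, and $\int_{\mathbb R}\psi=E\xi_+^2=1/2$. Taking expectations and using $\sigma_b=\sigma_b^2z'$, we obtain

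$$E\sup_sV(s)\le-|\alpha(s_0)|^2+2\int\sigma_b^2\,\psi(z)\,z'\,ds\le2\lambda_1\int_{\mathbb R}\psi=\lambda_1.$$

Hence $\Delta(\alpha)\ge\operatorname{Trace}(\Sigma)-\lambda_1$. A first principal axis is an SPC and attains this value.

Equality forces $\alpha(s_0)=0$ and $\sigma_b^2=\lambda_1$ almost everywhere. If $\lambda_1$ is simple, $\alpha$ then lies in the first axis. Its image is the whole axis, since a proper subinterval has a larger value of $\Delta$. □

**Proof of Theorem 3.** We treat the right derivative at $s=0$, with $\alpha(0)=0$. The left derivative follows by reversal. Put $t_0=t(0+)$, $b=\alpha'$, $r=|\alpha|$, and $\omega=\alpha/r$ where $r>0$. Statements involving $b$ refer to almost every small $s>0$.

*Step 1: a monotone quantity.* We have $F(\alpha,b)=t$ and $\nabla_bF(\alpha,b)=0$. Taylor's formula gives

$$F(0,b)=t-\rho\,b\cdot\alpha+O(r^2),\qquad\nabla_bF(0,b)=O(r),$$

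where $\rho=\rho(\alpha,b)$. In particular $F(0,b)\to t_0$.

The Łojasiewicz gradient inequality for the analytic function $F(0,\cdot)$ states that $|F(0,b)-t_0|^{\theta_0}\le C|\nabla_bF(0,b)|$ near the level $t_0$, for some $\theta_0<1$. Therefore, for some $\eta\in(0,1]$,

$$t-t_0=\rho\,b\cdot\alpha+O(r^{1+\eta}).$$

Since $t'=\rho\ge c$, this gives $cs\le t-t_0\le Cr\le Cs$.

Define $\kappa(s)=(t-t_0)/r$. It lies between two positive constants, and $\kappa=\rho\,b\cdot\omega+O(s^\eta)$. Hence $b\cdot\omega>0$, and so $1-(b\cdot\omega)^2\ge|b-\omega|^2/2$. Using $r'=b\cdot\omega$, we get

$$\kappa'=\frac{\rho\,(1-(b\cdot\omega)^2)+O(s^\eta)}r\ge c\,\frac{|b-\omega|^2}s-Cs^{\eta-1}.$$

The singular part of the derivative of $\kappa$ is nonnegative, because $t$ is nondecreasing. So $\kappa_0=\kappa(0+)$ exists, and

$$\int_0^s|b-\omega|^2\,\frac{ds'}{s'}\le C\big((\kappa(s)-\kappa_0)_++s^\eta\big).\tag{6}$$

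*Step 2: a bound for $\kappa-\kappa_0$.* We show that there are $\theta\in(1/2,1)$ and $N$ such that

$$\kappa(s)-\kappa_0\le|b-\omega|^{1/\theta}+s^{1/N}.\tag{7}$$

We use the following facts about globally subanalytic sets (van den Dries and Miller 1996). They are closed under first order definitions and admit choice functions. In a subanalytic family of functions of one variable, each function is piecewise $C^1$ and monotone, with a uniformly bounded number of pieces. Near an endpoint, each such function is either zero or asymptotic to a multiple of a power.

For $0<r\le1$ and $\kappa_0<y<\kappa_0+1$ let

$$\psi(r,y)=\min\big\{|b-\omega|:\ b,\omega\in S^{p-1},\ \nabla_bF(r\omega,b)=0,\ F(r\omega,b)=t_0+ry\big\},$$

with $\min\emptyset=\infty$. Where $\psi$ is finite, choose minimizers subanalytically in $(r,y)$. Fix $r$ and differentiate the last constraint in $y$. Since $\omega\cdot\partial_y\omega=0$,

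$$1=\rho\,b\cdot\partial_y\omega=\rho\,(b-\omega)\cdot\partial_y\omega\le C\psi\,|\partial_y\omega|.$$

The coordinates of $\omega$ are bounded and have a bounded number of monotone pieces. Hence $\int dy/\psi(r,y)\le C$, uniformly in $r$.

The limit $\psi_0(y)=\lim_{r\downarrow0}\psi(r,y)$ exists in $[0,\infty]$ and is subanalytic. By Fatou's lemma, $1/\psi_0$ is integrable. So there is $\theta\in(1/2,1)$ with $\psi_0(y)>(y-\kappa_0)^\theta$ for $y$ close to $\kappa_0$.

Let $r_0(y)$ be the supremum of those $r$ for which $\psi(r',y)>(y-\kappa_0)^\theta$ for all $r'<r$. It is positive and subanalytic, so $r_0(y)\ge(y-\kappa_0)^N$ near $\kappa_0$, for some $N$.

Now suppose that $\kappa(s)>\kappa_0$, and take $y=\kappa(s)$. If $r(s)<r_0(y)$, then $|b-\omega|>(y-\kappa_0)^\theta$. Otherwise $(y-\kappa_0)^N\le r(s)\le s$. This proves (7).

*Step 3: convergence of the secants.* Put $\eta_1=\min(\eta,1/N)$ and

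$$e(s)=|b-\omega|+s^{\theta\eta_1},\qquad \mathcal E(s)=\int_0^se^2\,\frac{ds'}{s'}.$$

By (6), (7) and $2\theta>1$, we have $\mathcal E\le Ce^{1/\theta}$. Hence $(\mathcal E^{1-\theta})'\ge ce/s$, and $e/s$ is integrable near zero.

Since $|\omega'|\le|b-\omega|/r\le Ce/s$, the direction $\omega$ converges to a unit vector $\omega_0$. Also $s^{-1}\int_0^s|b-\omega|\to0$. Therefore $\alpha(s)/s\to\omega_0$. Moreover, $b\to\omega_0$ along a sequence of parameters at which $\nabla_bF(\alpha,b)=0$. It follows that $\mu(0,\omega_0)=0$.

Finally, the one-sided derivatives of a real function can exist and differ only on a countable set. We apply this to each coordinate of $\alpha$. □

**Justification of Example 1.** Let $\varphi_v$ be the $N(0,v)$ density and $b=(\cos\theta,\sin\theta)$. For small $\varepsilon$, $f$ is a positive density that satisfies A1. The distribution function of $b\cdot X$ is

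$$\Phi+\varepsilon\big(\varphi_{1/2}''\cos3\theta+\varphi_{1/3}''\sin3\theta\big)+\varepsilon^2\varphi_{1/2}^{(5)}\big(a\cos6\theta+a'\sin6\theta\big).$$

Let $q(z,\theta)$ be its quantile of level $\Phi(z)$. Then $q-z$ and its derivatives are $O(\varepsilon)$, uniformly in $(z,\theta)$. For bounded $z$ we have $q=z+\varepsilon q_1+\varepsilon^2q_2+O(\varepsilon^3)$, and this expansion may be differentiated. Here

$$q_1=A(z)\cos3\theta+B(z)\sin3\theta,\qquad A=-\varphi_{1/2}''/\varphi_1,\qquad B=-\varphi_{1/3}''/\varphi_1.$$

The term $q_2$ is the sum of $-\varphi_{1/2}^{(5)}(a\cos6\theta+a'\sin6\theta)/\varphi_1$ and a quadratic form in $(\cos3\theta,\sin3\theta)$ that does not involve $a$ or $a'$.

By (2), the conditional mean on the line $b\cdot x=q$ is $qb+q_\theta b^\perp$, where $b^\perp=db/d\theta$. Along a $C^2$ SPC, with $t=\Phi(z)$, differentiation gives

$$q_zz'=1,\qquad(q+q_{\theta\theta})\,\theta'+q_{\theta z}z'=0.$$

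On a complete curve $z$ runs over $\mathbb R$, so $q+q_{\theta\theta}$ vanishes somewhere. At that point $q_{\theta z}$ must vanish too.

However, $q+q_{\theta\theta}=0$ implies $z=8\varepsilon q_1(0,\theta)+O(\varepsilon^2)$. As $A$ and $B$ are even, at such a point

$$q_{\theta z}=\varepsilon^2\big[8q_1\,\partial_\theta\partial_z^2q_1+\partial_\theta\partial_zq_2\big]_{z=0}+O(\varepsilon^3).$$

The bracket is a constant plus a harmonic of frequency six. Since $\varphi_{1/2}^{(6)}(0)\ne0$, we can choose $a,a'$ to cancel the harmonic. The constant is $12(AB''-A''B)(0)=-36A(0)B(0)\ne0$. So $q_{\theta z}\ne0$ for small $\varepsilon$, a contradiction. □

Theorem 4 and Corollary 1 use one more lemma.

**Lemma 4.** *Let $G_\sigma(y,U,Q)\in N_y$ be defined for $y\in M$, $U\in N_y$ and $Q\in\operatorname{Hom}(T_y,N_y)$, with $|U|,|Q|\le K$. Assume that it is smooth, and that it and each of its derivatives are bounded uniformly in $\sigma$. Write $Q_j=Qe_j$ for an orthonormal basis of $T_y$, and assume that the matrices $A^j=\partial G_\sigma/\partial Q_j$ are symmetric. Then, for small $\sigma$, the equation*

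$$U=\sigma\,G_\sigma(y,U,\sigma\nabla U)\tag{8}$$

*has a solution with $\|U\|_{C^2}\le C\sigma$. Any $C^2$ solution $\tilde U$ with $|\tilde U|\le K$ and $\sigma|\nabla\tilde U|\le K$ equals $U$, provided that $d=1$, or $d=p-1$, or $\sigma^3|\nabla^2\tilde U|\le c$ for a sufficiently small constant $c$.*

**Proof.** By symmetry, integration by parts on $M$ gives, for any $C^1$ tensor field $W$ with values in the normal bundle,

$$\int\sum_j\langle A^j\nabla_jW,W\rangle=-\frac12\int\langle(\operatorname{div}A)W,W\rangle.\tag{9}$$

*Existence.* Let $k=2d+4$ and $\langle U,V\rangle_k=\sum_{i\le k}\int\langle\nabla^iU,\nabla^iV\rangle$. This defines the Sobolev space $H^k$, which embeds compactly in $C^{k/2+1}$. Write $G[U]=G_\sigma(y,U,\sigma\nabla U)$. We claim that, for smooth $U$ in a small fixed ball of $H^k$,

$$|\langle G[U],U\rangle_k|\le C_1\|U\|_k.$$

For $i\le k$, the chain rule and commutation of derivatives give $\nabla^iG[U]=\sigma\sum_jA^j\nabla_j\nabla^iU+R_i$. The remainder $R_i$ is a sum of bounded coefficients times products of derivatives of $U$ of order at most $i$. In each product at most one factor has order greater than $k/2+1$. So $R_i$ is bounded in $L^2$. The leading term is controlled by (9), since $\operatorname{div}A$ is bounded. This proves the claim.

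It follows that $\langle U-\sigma G[U],U\rangle_k>0$ when $\|U\|_k=2C_1\sigma$. Let $\Pi_N$ be the projection on the first $N$ eigenfields of the elliptic operator $\sum_{i\le k}(\nabla^i)^*\nabla^i$. It is orthogonal both in $L^2$ and in $H^k$. By Brouwer's theorem there is $U_N$ in its range with $\|U_N\|_k\le2C_1\sigma$ and $\Pi_N(U_N-\sigma G[U_N])=0$. A subsequence converges in $C^2$, and its limit solves (8).

*Uniqueness.* The difference $W=\tilde U-U$ satisfies

$$W=\sigma BW+\sigma^2\sum_j\bar A^j\nabla_jW,\tag{10}$$

where $B$ and $\bar A^j$ are the averages of $\partial G_\sigma/\partial U$ and $A^j$ over the segment between the two solutions. They are bounded, $\bar A^j$ is symmetric, and $|\operatorname{div}\bar A|\le C(\sigma^{-1}+\sigma|\nabla^2\tilde U|)$. By (9),

$$\|W\|_{L^2}^2\le C\big(\sigma+\sigma^3\sup|\nabla^2\tilde U|\big)\|W\|_{L^2}^2.$$

This settles the third case.

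If $d=p-1$, the normal bundle has rank one. At a positive maximum of $|W|$ we would have $\nabla W=0$, and (10) would give $|W|\le C\sigma|W|$. So $W=0$.

If $d=1$, use the arc length $s$, write primes for covariant derivatives, and put $D=\sigma W'$. By symmetry, $G_\sigma$ is a gradient in $Q$. So the scalar function

$$\Gamma(s,W,D)=\int_0^1D\cdot\big[G_\sigma(s,U+W,\sigma U'+\lambda D)-G_\sigma(s,U+W,\sigma U')\big]\,d\lambda$$

has $\nabla_D\Gamma$ equal to the bracket at $\lambda=1$. It also satisfies $|\partial_s\Gamma|+|\nabla_W\Gamma|\le C|D|^2$. The equation for $W$ becomes

$$W=\sigma(\nabla_D\Gamma+e),\qquad e=G_\sigma(s,U+W,\sigma U')-G_\sigma(s,U,\sigma U').$$

From (10), $|W|\le C\sigma^2|W'|$. Hence the total derivative of $e$ satisfies $|e'|\le C|W'|$.

Multiply the equation by $-W''$ and integrate over $M$. The total derivative of $\Gamma$ integrates to zero, so

$$\int|W'|^2=\int\big(\partial_s\Gamma+\nabla_W\Gamma\cdot W'\big)+\sigma\int W'\cdot e'\le C\sigma\int|W'|^2.$$

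In the last step we used $D=\sigma W'$ and $|D|\le2K$. Therefore $W'=0$, and then $W=0$. □

**Proof of Theorem 4.** Let $S_u$ be the shape operator of $M$ in the direction $u$. Write $u=\sigma U$ and $Q=\nabla u$. The tangent space of $M_u$ at $y+u(y)$ is the graph of $P=Q(I-S_u)^{-1}$ over $T_y$. Its normal space is $\{n-P^tn:n\in N_y\}$.

Put $n=\sigma(z-U)$. The points of the section are then $y+\sigma v$, with $v=z-P^t(z-U)$. The condition of mean zero becomes

$$\int_{N_y}(z-U)\,\Lambda_\sigma\,dz=0,\qquad\Lambda_\sigma=\sigma^{p-d}f(y+\sigma v)\,w\big(\sigma^2|v-U|^2/r^2\big).\tag{11}$$

Let $g(y,z)$ be the joint density of $Y$ and the normal component of $Z$. We claim that, for small $r$ and $|U|,|Q|\le K$,

$$\Lambda_\sigma=g(y,z)+\sigma e_\sigma,\tag{12}$$

where $e_\sigma$ and each of its derivatives in $(y,U,Q)$ decrease faster than any power of $|z|$, uniformly in $\sigma$. On the support of the window we have $|v|\le C(1+|z|)$ and $\sigma|v|\le r+K\sigma$. The window equals one unless $|z|\ge c/\sigma$.

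Under B1, $f(y'+n')=\sigma^{d-p}g(y',n'/\sigma)/\det(I-S_{n'})$ in tubular coordinates $(y',n')$. For the point $y+\sigma v$, both $y'$ and $n'/\sigma$ are smooth in $(y,v,\sigma)$ up to $\sigma=0$. They satisfy $y'=y+O(\sigma|v|)$ and $n'/\sigma=z+O(\sigma|v|^2)$. For small $r$ this gives $|n'/\sigma|\ge|z|/2-C$. So only bounded $z$ contribute, and (12) is Taylor's formula in $\sigma$.

Under B2, let $\bar g$ be the density of $(Y,Z)$. Parameterize $M$ near $y$ as $y'=y+a+\nu_y(a)$, with $a\in T_y$, $|a|\le r_1$, and $\nu_y(a)=O(|a|^2)$ normal. Take $r$ much smaller than $r_1$. The part of $M$ where $|y'-y|\ge r_1/2$ contributes less than any power of $\sigma$, and so do the derivatives of this contribution. With $a=\sigma\zeta$, the remaining contribution to $\sigma^{p-d}f(y+\sigma v)$ is

$$\int_{T_y}\bar g\big(y',\,v-\zeta-\nu_y(\sigma\zeta)/\sigma\big)\,J(y,\sigma\zeta)\,d\zeta,$$

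where $J$ is the volume element times a smooth cutoff.

Let $\beta$ denote the second argument of $\bar g$. Its tangential part gives $|\zeta|\le|\beta|+C(1+|z|)$, and its normal part gives $|z|\le|\beta|+Cr_1|\zeta|$. For small $r_1$ it follows that $|z|+|\zeta|\le C(1+|\beta|)$. Differentiation in $(y,U,Q,\sigma)$ produces only polynomial factors in $(z,\zeta)$, and the decay of $\bar g$ absorbs them. At $\sigma=0$ the integral equals $g(y,z)$. Taylor's formula in $\sigma$ gives (12) again.

We have $\int g\,dz=\pi(y)>0$ and $\int zg\,dz=0$. So the sections have positive mass for small $\sigma$, and (11) is equation (8) with

$$G_\sigma=\pi(y)^{-1}\int(z-U)\,e_\sigma\,dz.$$

It remains to check the symmetry. The function $\Lambda_\sigma$ depends on $Q$ only through $Q^t(z-U)$, that is, through the $d$ numbers $\tau_j=Q_j\cdot(z-U)$. Hence

$$\frac{\partial G_\sigma}{\partial Q_j}=\frac1{\sigma\pi(y)}\int(z-U)(z-U)^t\,\frac{\partial\Lambda_\sigma}{\partial\tau_j}\,dz,$$

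which is symmetric. Lemma 4 now gives (a) and (b).

For Remark 1, note that $u=\sigma^2G_\sigma(y,0,0)+O(\sigma^3)$. Under B1,

$$\sigma G_\sigma(y,0,0)=E\big(Z/\det(I-\sigma S_Z)\mid Y=y\big)=\sigma\operatorname{Var}(Z\mid Y=y)\,\mathbf H(y)+O(\sigma^2).\qquad\square$$

**Proof of Corollary 1.** The density of $X$ satisfies A1. Extend $\gamma$ to a smooth embedded closed curve $M$, and extend the density of $S$ to a smooth positive function on $M$. Its normalization plays no role. Let $G_\sigma$ be the function obtained in the preceding proof for this extended model. Let $\tilde G_\sigma$ be defined by the same formulas for the true density, with no window. It has the same symmetry property.

By hypothesis and compactness, $|\gamma'(s)\cdot(\gamma(s')-\gamma(s))|\ge c|s'-s|$ on $[0,\ell]^2$. For small $K$, the section determined by $(s,U,Q)$ is therefore at distance at least $c|s'-s|/2-C\sigma$ from $\gamma(s')$.

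Put $\delta=\sigma^{3/4}$ and let $s\in[\delta,\ell-\delta]$. The two integrals differ in two ways. The first is the part of the section where the window is not one, which stays a fixed distance from the arc. The second is the added part of $M$, which is at distance at least $c\delta$ from the windowed section. Since the noise is normal, $\tilde G_\sigma-G_\sigma$ and its derivatives are smaller than any power of $\sigma$.

Let $\chi$ equal one on $[2\delta,\ell-2\delta]$ and vanish outside $[\delta,\ell-\delta]$, with $\chi^{(j)}=O(\delta^{-j})$. Lemma 4 applies to $G_\sigma+\chi(\tilde G_\sigma-G_\sigma)$. Over $[2\delta,\ell-2\delta]$ its solution defines a $C^2$ curve that satisfies (1) and lies within $C\sigma^2$ of $\gamma$. Parameterized by arc length, this curve is an SPC.

Suppose that $S\in[3\delta,\ell-3\delta]$ and $\sigma|Z|\le\delta$. Then the distance from $X$ to this SPC is at most $\sigma|Z^\perp|+C\sigma^2(1+|Z|^2)$, where $Z^\perp$ is the normal component of $Z$. The other cases contribute $O(\delta^3)=o(\sigma^2)$ to $\Delta$. This proves the first bound.

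For a first principal curve it follows that $E\,d(\gamma(S),\alpha)^2\le C\sigma^2$. The function $s\mapsto d(\gamma(s),\alpha)$ is 1-Lipschitz, and the density of $S$ is bounded below. So the maximum of this function is $O(\sigma^{2/3})$. □

**Proof of Theorem 5.** We first show that, almost surely,

$$\sup_{x,b}\Big(|F_n-F|+|\rho_n-\rho|+\frac{|\nabla_bF_n-\nabla_bF|}{1+|x|}\Big)=o(\eta_n).\tag{13}$$

Indicators of halfspaces, alone or multiplied by a coordinate, form VC classes with a square integrable envelope. By the law of the iterated logarithm for such classes (Dudley and Philipp 1983), their empirical means have uniform error $O(\sqrt{\log\log n/n})$ almost surely.

The function $\Phi(\cdot/h)$ and its derivative have total variation $O(1/h)$. Integration by parts therefore bounds the stochastic error in (13) by $O(n^{-1/3}\sqrt{\log\log n})$.

The expectations of $F_n$, $\rho_n$ and $\rho_n\mu_n^\perp$ are obtained from $F$, $\rho$ and $\rho\mu^\perp$ by normal smoothing in the variable $b\cdot x$. Here $\perp$ denotes the component orthogonal to $b$. By A1, the second derivatives in that variable are uniformly bounded. So the bias is $O(h^2)=O(n^{-1/3})$. Since $\nabla_bF=\rho x^\perp-\rho\mu^\perp$, this proves (13).

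Fix a first principal curve $\alpha^*$. By (13) and Proposition 2, for large $n$ it is $\eta_n$-approximate for $F_n$. Also, $\hat\alpha_n$ is $2\eta_n$-approximate for $F$. In particular,

$$\Delta_n(\hat\alpha_n)\le\Delta_n(\alpha^*)+\eta_n\longrightarrow\Delta(\alpha^*).$$

As in the proof of Theorem 1(c), we may shift the parameters so that $\hat\alpha_n(0)$ is bounded. By Lemma 3, every subsequence has a further subsequence that converges to a complete SPC $\alpha$, together with the distance functions.

These functions are bounded by $C+|x|$. Almost surely, the empirical measures converge weakly and their second moments converge. Hence, along the subsequence, both $\Delta_n(\hat\alpha_n)$ and $\Delta(\hat\alpha_n)$ tend to $\Delta(\alpha)$. It follows that $\Delta(\alpha)\le\Delta(\alpha^*)$, so $\alpha$ is a first principal curve. Both claims follow. □

## References

Beinert, R., A. Bërdëllima, M. Gräf, and G. Steidl (2021). On the dynamical system of principal curves in $\mathbb R^d$. arXiv:2108.00227.

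Bressan, A., A. Cellina, and G. Colombo (1989). Upper semicontinuous differential inclusions without convexity. *Proceedings of the American Mathematical Society*, **106**, 771–775.

Delattre, S. and A. Fischer (2020). On principal curves with a length constraint. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **56**, 2108–2140.

Delicado, P. (1998). Principal curves and principal oriented points. Working Paper 309, Universitat Pompeu Fabra.

Delicado, P. (2001). Another look at principal curves and surfaces. *Journal of Multivariate Analysis*, **77**, 84–116.

van den Dries, L. and C. Miller (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, **84**, 497–540.

Duchamp, T. and W. Stuetzle (1996a). Extremal properties of principal curves in the plane. *The Annals of Statistics*, **24**, 1511–1520.

Duchamp, T. and W. Stuetzle (1996b). Geometric properties of principal curves in the plane. In *Robust Statistics, Data Analysis, and Computer Intensive Methods*, pp. 135–152. Springer.

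Dudley, R. M. and W. Philipp (1983). Invariance principles for sums of Banach space valued random elements and empirical processes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **62**, 509–552.

Friedrichs, K. O. (1958). Symmetric positive linear differential equations. *Communications on Pure and Applied Mathematics*, **11**, 333–418.

Goodman, A. W. and G. Goodman (1969). Generalizations of the theorems of Pappus. *American Mathematical Monthly*, **76**, 355–366.

Hallin, M., K. Nordhausen, and U. Radojicic (2026). Directional nonlinear principal components: a measure transportation approach. arXiv:2611.02158.

Hastie, T. and W. Stuetzle (1989). Principal curves. *Journal of the American Statistical Association*, **84**, 502–516.

Kato, T. (1984). Locally coercive nonlinear equations, with applications to some periodic solutions. *Duke Mathematical Journal*, **51**, 923–936.

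Kégl, B., A. Krzyżak, T. Linder, and K. Zeger (2000). Learning and design of principal curves. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, **22**, 281–297.

Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Annales de l'Institut Fourier*, **48**, 769–783.

Kurdyka, K., T. Mostowski, and A. Parusiński (2000). Proof of the gradient conjecture of R. Thom. *Annals of Mathematics*, **152**, 763–792.

Meng, K. and C. Perez (2026). Principal manifold estimation with Riemannian templates. arXiv:2604.04272.

Milnor, J. (1965). *Topology from the Differentiable Viewpoint*. University Press of Virginia.

Moser, J. (1966). A rapidly convergent iteration method and non-linear partial differential equations, I. *Annali della Scuola Normale Superiore di Pisa*, **20**, 265–315.

Nagy, S., C. Schütt, and E. M. Werner (2019). Halfspace depth and floating body. *Statistics Surveys*, **13**, 52–118.

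Ozertem, U. and D. Erdogmus (2011). Locally defined principal curves and surfaces. *Journal of Machine Learning Research*, **12**, 1249–1286.

Patáková, Z., M. Tancer, and U. Wagner (2022). Barycentric cuts through a convex body. *Discrete & Computational Geometry*, **68**, 1133–1154.

Qiao, W. (2026). Stable density ridges: consistency and convergence of subspace constrained mean shift. arXiv:2608.05112.

Tartar, L. (1979). Compensated compactness and applications to partial differential equations. In *Nonlinear Analysis and Mechanics: Heriot-Watt Symposium, Vol. IV*, pp. 136–212. Pitman.
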